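# A trichotomy for the hypothesis space bounded by a function-free bottom clause

Claude

*Autonomous unpublished manuscript*

**Abstract** ILP systems such as Progol and Aleph search among the generalisations of a bottom clause. Tamaddoni-Nezhad and Muggleton proved that this space is a lattice with an ideal refinement operator, a polynomial-time order and small least generalisations. Their theorem requires that each literal of the bottom clause be used at most once and that clauses be compared relative to the bottom clause. We remove both restrictions and determine, for every function-free definite bottom clause, which of these properties remain. As in their lattice theorem, no mode declarations are imposed. The space is always a lattice, and the rest is decided by an integer $\kappa$ computable in polynomial time. If $\kappa=0$, the lattice is finite and has ideal operators in both directions. If $\kappa=1$, it is infinite and has an ideal upward operator but no ideal downward one. In both cases subsumption is polynomial and, for a fixed bottom clause, any number of clauses have a least generalisation linear in the longest of them. If $\kappa\ge2$, the lattice contains every countable partial order and has no ideal operator, subsumption is NP-complete, and least generalisations can grow exponentially with the number of clauses.

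**Keywords** Bottom clause · Subsumption lattice · Ideal refinement operators · Least generalisation · Homomorphism order

## 1 Introduction

Systems based on inverse entailment (Muggleton 1995) construct a bottom clause $\bot$ from an example and then look for a hypothesis which subsumes it. Tamaddoni-Nezhad and Muggleton (2009) described the space that such a system explores. They showed that it is a lattice, isomorphic to a lattice of atoms, and that it has an ideal downward refinement operator. The isomorphism also gives a polynomial-time test for the order and short least generalisations.

Their results rest on two restrictions. A hypothesis may use each literal of $\bot$ only once, and two literals are comparable only when they come from the same literal of $\bot$. The first restriction excludes useful hypotheses. If the example is a train with a single car, for instance, no hypothesis can mention two cars. In Sect. 8 of their paper the authors observe that repeated selection of literals would remove this incompleteness, but that their encoding then fails. At the opposite extreme, the language of all Horn clauses has no ideal operators (van der Laag and Nienhuys-Cheng 1994).

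We determine what happens between these extremes. We allow any generalisation of $\bot$, subject to a set $F$ of *frozen* argument positions. All literals of a hypothesis with the same predicate must agree at a frozen position. Suitable choices give the lattice of Tamaddoni-Nezhad and Muggleton, its extension with repeated literals, and the set of all definite generalisations of $\bot$ under ordinary $\theta$-subsumption. We attach an index $\kappa$ to $\bot$ and $F$ and prove the classification in Table 1, which is stated in full as Theorem 7.

**Table 1** The space bounded by a function-free definite clause, without mode declarations. The constants in the last row depend on $\bot$ and $F$.

| | $\kappa=0$ | $\kappa=1$ | $\kappa\ge2$ |
|---|---|---|---|
| Lattice, up to equivalence | finite | infinite, no infinite antichain | contains every countable partial order |
| Ideal downward operator | yes | no | no |
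| Ideal upward operator | yes | yes | no |
| Subsumption test | polynomial | polynomial | NP-complete |
| Shortest least generalisation of $m$ clauses of length at most $n$ | $O(1)$ | $O(n)$ | can be $\Omega(m!)$ with $n=O(m\log m)$ |

The earlier lattice is one instance of the first column. For every bottom clause, that column also contains the spaces in which literals may be repeated freely, provided that the copies of each literal vary in a single argument. These spaces can have doubly exponentially many hypotheses. The other two columns show exactly where each property fails.

Section 2 fixes notation. Section 3 defines the hypothesis spaces and Sect. 4 defines the index. The lattice structure is studied in Sect. 5 for index at most one and in Sect. 6 for larger index. Section 7 treats refinement operators and assembles the main theorem. Section 8 considers particular hypothesis languages, Sect. 9 discusses related work and Sect. 10 concludes.

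## 2 Preliminaries

We follow the terminology of Nienhuys-Cheng and de Wolf (1997). A *clause* here is a finite set of literals with exactly one positive literal, its head, and with variables as its only arguments. Function symbols are assumed to have been removed by flattening, and constants are treated in Sect. 8. The sign counts as part of the predicate, so the head predicate differs from all body predicates even in a recursive clause. We write $|C|$ for the number of literals of $C$. The empty clause, sometimes added as a top element, is omitted.

**Definition 1** (Subsumption) We write $C\succeq D$ if $C\theta\subseteq D$ for some substitution $\theta$. The associated equivalence and strict order are $\sim$ and $\succ$. Least upper bounds are called *least general generalisations* (lgg) and greatest lower bounds *most general specialisations* (mgs). A language is a *lattice* if any two members have an lgg and an mgs in it.

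**Definition 2** (Ideal operator) An *ideal downward operator* for a language assigns to each member $C$ a finite, computable set $\rho(C)$ of members, such that:

1. $C\succ D$ for all $D\in\rho(C)$;
2. whenever $C\succ E$ in the language, there is a chain $C=C_0,\dots,C_n$ with $C_{i+1}\in\rho(C_i)$ and $C_n\sim E$.

*Ideal upward operators* are defined dually.

*Remark 1* If $\rho$ is an ideal downward operator and $C\succ E$, then $C\succ D\succeq E$ for some $D\in\rho(C)$. The dual holds for upward operators.

*Remark 2* Digraphs are finite and may have loops. We write $G\to H$ if there is a homomorphism from $G$ to $H$. Deciding this is NP-hard, since it includes 3-colourability. Every countable partial order embeds in the non-empty digraphs ordered by $\to$ (Pultr and Trnková 1980; see Fiala et al. 2026, Theorem 2.5, for a short proof).

## 3 Repeated literals and frozen slots

**Definition 3** (Slots) A *slot* is a predicate together with one of its argument positions. We write $L[r]$ for the variable at slot $r$ of the literal $L$. The *slot set* $\mathrm{sl}(x)$ of a variable $x$ in a clause is the set of slots which $x$ occupies there.

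**Definition 4** (The space $\mathcal H(\bot,F)$) Let $F$ be a set of slots containing all slots of the head predicate. Slots in $F$ are *frozen* and the others are *free*. A clause *respects* $F$ if each frozen slot is occupied by at most one variable. For a clause $\bot$ which respects $F$, let
$$\mathcal H(\bot,F)=\{C : C\text{ respects }F\text{ and }C\succeq\bot\},$$
ordered by $\succeq$.

We abbreviate this space to $\mathcal H$. From now on all clauses respect $F$. If only the head slots are frozen, then $\mathcal H$ consists of all clauses which subsume $\bot$.

**Theorem 1** *$\mathcal H$ is a lattice.*

*Proof* We check that the usual constructions (Plotkin 1970) stay in $\mathcal H$. Let $C,D\in\mathcal H$. The product $C\times D$ contains $q(\langle x_1,y_1\rangle,\dots,\langle x_k,y_k\rangle)$ whenever $q(x_1,\dots,x_k)\in C$ and $q(y_1,\dots,y_k)\in D$. It respects $F$, and the projections show that it subsumes $C$ and $D$. If $E\theta\subseteq C$ and $E\sigma\subseteq D$, then $x\mapsto\langle x\theta,x\sigma\rangle$ maps $E$ into $C\times D$. So the product is an lgg.

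For the mgs, rename $C$ and $D$ apart and take their union. For every frozen slot occurring in both, identify the two variables which occupy it. The result $U$ has one head, respects $F$ and is subsumed by $C$ and $D$. If $C\theta\subseteq E$ and $D\sigma\subseteq E$, then $\theta$ and $\sigma$ agree on the identified variables, because $E$ respects $F$. Hence $U\succeq E$. Taking $E=\bot$ shows that $U\in\mathcal H$. □

In the space $\langle\overrightarrow{\mathcal L}_\bot,\succeq_\bot\rangle$ of Tamaddoni-Nezhad and Muggleton (2009), a clause is ordered and has a strictly increasing *selection function*. This assigns a literal of $\bot$ to each of its literals, and a single substitution must carry all literals to those selected. As in their isomorphism with atoms, we regard the selection function as part of the clause. Then $C\succeq_\bot D$ means that some substitution sends each literal of $C$ to a literal of $D$ with the same selected literal.

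**Definition 5** (Indexed bottom clause) The clause $\bot^\#$ is obtained from $\bot$ by attaching the index $i$ to the predicate of the $i$-th literal.

The predicates of $\bot^\#$ are all different, so $\bot^\#$ respects every $F$.

**Proposition 1** *If all slots are frozen, then $\mathcal H(\bot^\#,F)$ is isomorphic to the definite clauses of $\overrightarrow{\mathcal L}_\bot$ ordered by $\succeq_\bot$.*

*Proof* A clause respects $F$ exactly when it has at most one literal with each index. List its literals by index and read the indices as a selection function. Subsuming $\bot^\#$ is then the condition on selection functions above, and subsumption between indexed clauses is $\succeq_\bot$. □

Freeing a slot of $\bot^\#$ allows the corresponding literal to be selected any number of times.

*Example 1* For $n\ge2$ let
$$\bot=p(T)\leftarrow \mathit{car}(T,X),a_1(X),\dots,a_n(X).$$
With all slots frozen there are $2^{O(n\log n)}$ hypotheses up to renaming. Now freeze only the two slots occupied by $T$. For a family $\mathcal A$ of $\lfloor n/2\rfloor$-element subsets of $\{1,\dots,n\}$, let $C_{\mathcal A}$ have head $p(T)$ and body literals $\mathit{car}(T,X_A)$ and $a_i(X_A)$ for $i\in A\in\mathcal A$. Then $C_{\mathcal A}\succeq C_{\mathcal B}$ if and only if $\mathcal A\subseteq\mathcal B$. So there are at least $2^{\binom n{\lfloor n/2\rfloor}}$ inequivalent hypotheses.

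## 4 The index of a bottom clause

Copies of a literal with two free slots can be joined into arbitrarily long zigzags. The index measures the number of ways in which such zigzags can end.

**Definition 6** (Blocks and ports) A *linking slot* is a free slot of a predicate which has at least two free slots. Let $C$ be a clause.

- A *socket* of $C$ is a pair $(x,r)$, where $r\in\mathrm{sl}(x)$ is a linking slot.
- For $L\in C$ and distinct free slots $r,r'$ of $L$, the sockets $(L[r],r)$ and $(L[r'],r')$ are adjacent. The components of this graph are the *blocks* of $C$.
- A socket $(x,r)$ *bears the port* $(r,u)$ for each $u\in\mathrm{sl}(x)\setminus\{r\}$. The ports of a block are those borne by its sockets.
- A *junction* is a variable with at least two slots.

Each block involves a single predicate. We also need to follow zigzags which pass from one block to another.

**Definition 7** (Shapes) A *cell* $M$ consists of a predicate with linking slots and distinct *nodes* $M[r]$, one for each of its free slots $r$. A *shape* $S$ is one of the following:

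1. one cell, with any one node chosen as the *root* $o$;
2. two cells $M,M'$, possibly with the same predicate, whose only common node is the *root* $o=M[s]=M'[s']$, where $s\ne s'$.

The *width* $w(S)$ is the number of nodes, and $\mathrm{sl}(p)$ is the set of slots at which the node $p$ stands.

A node and one of its slots determine a cell. Two distinct nodes lie in at most one common cell. A shape with two cells has width at least three.

**Definition 8** (Regions and exits) The graph $G_S(C)$ has a vertex $(x,p)$ for each variable $x$ of $C$ and node $p$ of $S$ with $\mathrm{sl}(x)\cap\mathrm{sl}(p)\neq\emptyset$. For each literal $L\in C$ and cell $M$ with the same predicate, the vertices $(L[r],M[r])$, with $r$ free, form a clique.

- A *root vertex* is a vertex $(x,o)$ with $\mathrm{sl}(o)\subseteq\mathrm{sl}(x)$. A *region* is a component containing a root vertex.
- A vertex $(x,p)$ *bears the exit* $(p,r,u)$ if $r\in\mathrm{sl}(x)\cap\mathrm{sl}(p)$ and $u\in\mathrm{sl}(x)\setminus\mathrm{sl}(p)$. This exit, like the port $(r,u)$, *ends in* $u$.
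- The *degree* $\deg R$ of a region $R$ is the largest number of distinct exits borne in $R$, no two of which end in the same frozen slot.

*Remark 3* For a cell $M$ and a block $B$ with the same predicate, the *$M$-copy* of $B$ is its image under $(x,r)\mapsto(x,M[r])$. The graph $G_S(C)$ is the union of these copies. If $S$ has one cell, its regions are just blocks and their exits are ports, so we may speak of the degree of a block.

If $S$ has two cells, copies meet only at root vertices. At a root vertex $(x,o)$, the $M$-copy of the block of $(x,s)$ meets the $M'$-copy of the block of $(x,s')$. Every port $(r,u)\ne(s,s')$ of a block gives the exit $(M[r],r,u)$ of its $M$-copy. The same holds for $M'$, with $(s',s)$ as the excluded port. Every exit arises in this way, and determines the cell and port from which it arises.

**Definition 9** (Index) The *index* $\kappa(C)$ is the largest of $0$ and the numbers
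$$(w(S)-1)(\deg R-1),$$
where $S$ is a shape and $R$ is a region of $G_S(C)$. We write $\kappa$ for $\kappa(\bot)$.

Up to the names of nodes, the number of shapes is at most quadratic in the number of slots. The degree is the number of exits ending in free slots plus the number of frozen slots in which some exit ends. Hence $\kappa$ is computable in polynomial time from $\bot$ and $F$.

*Example 2* Freeze only the head. The clauses $p(X)\leftarrow q(X,Y)$ and $p(X,Y)\leftarrow q(X,Y)$ have index 0 and 1 respectively. The block of $p(X)\leftarrow q(X,X)$ has degree 3, so this clause has index at least 2. The path
$$p\leftarrow q(X_0,X_1),\dots,q(X_{n-1},X_n)$$
has index 0 for $n\le2$, index 1 for $n=3$ and index 2 for $n\geq4$. In the last case no block has more than two ports, but the two-cell region at $X_2$ has two exits.

**Lemma 1** *If $C\theta\subseteq D$, then $(x,p)\mapsto(x\theta,p)$ maps $G_S(C)$ to $G_S(D)$ and preserves edges, root vertices and exits. In particular $\kappa(C)\le\kappa(D)$.*

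*Proof* Literals go to literals with the same predicate, and $\mathrm{sl}(x)\subseteq\mathrm{sl}(x\theta)$. So each region is mapped into a region with at least the same exits. □

**Lemma 2** *Let $C$ be a clause.*

1. *The degree of a block equals its number of ports or is at least three.*
2. *$\kappa(C)=0$ if and only if every block has at most one port.*
3. *If $\kappa(C)\le1$, then every block has at most two ports, and the predicate of a two-port block has exactly two free slots.*

*Proof* Suppose that distinct ports $(r,u)$ and $(r',u)$ of a block end in the same frozen slot. They are borne by $(z,r)$ and $(z,r')$, where $z$ is the only variable at $u$. Then $(r,r')$ and $(r',r)$ are also ports, and the degree is at least three. This proves part 1, from which part 3 and the forward direction of part 2 follow.

Now suppose that every block has at most one port. In a two-cell region, each copy of a block contains a root vertex. The only port of that block is therefore the one excluded in Remark 3, and the region has no exits. Hence $\kappa(C)=0$. □

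## 5 The lattice structure for index at most one

Tamaddoni-Nezhad and Muggleton encode a clause by its selected literals and its variable bindings. The following encoding extends theirs to repeated literals.

**Definition 10** (Profile) The *profile* of $C$ is $(P(C),T(C),\delta_C)$, where:

- $P(C)$ is the set of predicates of $C$;
- $T(C)$ is the family of non-empty subsets of slot sets of variables of $C$;
- for distinct ports $a,b$, the value $\delta_C(a,b)$ is the length of a shortest walk from a socket bearing $a$ to a socket bearing $b$, or $\infty$ if there is none.

Let $\|C\|$ be the largest finite value of $\delta_C$, or 0 if there is none.

Clearly $\|C\|\le|C|$. By Lemma 2, $\kappa(C)=0$ exactly when all values of $\delta_C$ are infinite.

**Theorem 2** *If $C\succeq D$, then*
$$P(C)\subseteq P(D),\qquad T(C)\subseteq T(D),\qquad \delta_C\ge\delta_D. \tag{1}$$
*If $\kappa(C)\le1$, then (1) implies $C\succeq D$.*

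*Proof* The first statement follows as in Lemma 1. Assume (1) and $\kappa(C)\le1$. It suffices to find a substitution $\theta$ with two properties.

(A) If $x$ occupies a non-linking slot, then $x\theta$ occupies that slot in $D$.

(B) If $L\in C$ has linking slots, then $L\theta$ agrees on all free slots with a literal of $D$ having the same predicate.

Indeed, every $L\theta$ then agrees on its free slots with some $L'\in D$ having the same predicate. This follows from (B), (A) or $P(C)\subseteq P(D)$, according as $L$ has several, one or no free slots. By (A), $L\theta$ and $L'$ also agree on frozen slots, since $D$ respects $F$.

Send each variable without sockets to a variable of $D$ whose slot set contains its own. Group the blocks into connected families, two blocks being joined if they have sockets with a common variable. We treat each family $K$ separately. We shall send each junction of $K$ to a variable whose slot set contains its own, which ensures (A). Every other variable of $K$ has just one socket, so (B) can then be arranged block by block.

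A block without ports can be sent onto any literal of $D$ with its predicate. Next suppose that the port-bearing sockets of a block all have the same slot $r$, and that their variables all go to the same variable $y$. Choose $L'\in D$ with $L'[r]=y$, and send the variable of each socket $(x,r')$ of the block to $L'[r']$. We call this *collapsing* the block.

*Case 1: no block of $K$ has two ports.* Junctions of a common block have the same slot set. By connectivity, so do all junctions of $K$. If there are any, send them to one variable of $D$, using $T(C)\subseteq T(D)$, and collapse every block.

*Case 2: a variable $z$ of $K$ has at least three slots.* Let $(z,r)$ be a socket. By Lemma 2, $\mathrm{sl}(z)=\{r,u,u'\}$ and the block of $(z,r)$ has exactly the ports $(r,u)$ and $(r,u')$. We claim that every junction of $K$ has its slot set inside $\mathrm{sl}(z)$, and that within each block of $K$ the port-bearing sockets have the same slot. We may then send all junctions to one variable whose slot set contains $\mathrm{sl}(z)$, and collapse every block.

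If neither $u$ nor $u'$ is linking, then $K$ consists of this one block and the claim is clear. Otherwise suppose that $u$ is linking. Take the two-cell shape with $\mathrm{sl}(o)=\{r,u\}$, and let $R$ be the region of $(z,o)$. It has degree at most one and bears the exits $(o,r,u')$ and $(o,u,u')$. So $u'$ is frozen and every exit of $R$ ends in $u'$.

Let $(x,p)\in R$, where $x$ is a junction. If $x\neq z$, this vertex bears no exit. Then $\mathrm{sl}(x)\subseteq\mathrm{sl}(p)$, which forces $p=o$ and $\mathrm{sl}(x)=\{r,u\}$. If $x=z$, then again $p=o$, since otherwise an exit would end in $r$ or $u$. In both cases $R$ contains copies of the blocks of both sockets of $x$. By connectivity, $R$ contains a copy of every block of $K$, and these copies place all junctions at $o$. This proves the claim.

*Case 3: every junction of $K$ has two slots, and some block has two ports.* Take the smallest equivalence relation on the junctions of $K$ which relates junctions of a common one-port block. Call its classes *clusters*. All members of a cluster have the same slot set.

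Let $(x,r)$ and $(x',r')$ be sockets of two-port blocks $B$ and $B'$, with $x,x'$ in one cluster. Let them bear the ports $a=(r,u)$ and $a'$, and let $b$ and $b'$ be the other ports of $B$ and $B'$. We claim that $a=a'$ and $b=b'$.

If $u$ is not linking, then $x$ has only one socket and its cluster is $\{x\}$, so the claim is trivial. Otherwise take the two-cell shape with $\mathrm{sl}(o)=\{r,u\}$. Copies of the one-port blocks of the cluster connect $(x,o)$ to $(x',o)$. Their common region contains a copy of $B$ through $(x,o)$ and a copy of $B'$ through $(x',o)$. By Remark 3, both $b$ and $b'$ give exits of this region. Its degree is at most one, so there are two possibilities.

- The exits are equal. Then the cells and ports from which they arise are equal, so $r=r'$, $a=a'$ and $b=b'$.
- The exits end in the same frozen slot. The variable at that slot has only one other slot, and so only one socket. This socket bears both $b$ and $b'$. Hence $B=B'$, $b=b'$ and $a=a'$.

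This proves the claim. The incidence graph of clusters and two-port blocks is connected. Therefore all two-port blocks of $K$ have the same ports $a,b$. Moreover, each cluster has a well-defined type, $a$ or $b$, namely the port borne by its sockets in two-port blocks.

By (1), $D$ has a walk of sockets $t_0,\dots,t_m$, where $t_0$ bears $a$, $t_m$ bears $b$ and $m\le\delta_C(a,b)$. Continue the walk indefinitely by stepping from $t_m$ to a neighbour and back. Send clusters of type $a$ to the variable of $t_0$, and clusters of type $b$ to the variable of $t_m$. Collapse the one-port blocks.

In a two-port block, consider a socket at distance $j$ from the set of sockets bearing $a$, and send its variable to that of $t_j$. The block is bipartite, with its two free slots as the sides, and the sockets bearing $a$ lie on one side. So adjacent sockets have consecutive values of $j$ and slots are preserved. This gives (B). A socket bearing $b$ has $j\ge m$ and $j\equiv m\pmod 2$, so the assignment agrees with the one made for the clusters. □

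In particular, equivalent clauses have the same profile. When $\kappa\le1$, Lemma 1 and Theorem 2 show that the profile is an order-embedding of $\mathcal H$.

**Lemma 3** *Let $\kappa\le1$. There is a constant $c$, computable from $\bot$, such that every $C\in\mathcal H$ has an equivalent subclause with at most $|\bot|\,\|C\|+c$ literals. This subclause can be found in polynomial time.*

*Proof* Keep one literal for each predicate. For each distinct slot set, choose a variable having it and keep one literal for each of its slots. For each pair of ports $a,b$ at finite distance, keep the literals of a shortest walk, together with at most four literals showing that its ends bear $a$ and $b$.

The subclause has the same profile as $C$, so it is equivalent to $C$ by Theorem 2. By Lemmas 1 and 2, each pair considered is the set of ports of a block of $\bot$. There are thus at most $|\bot|$ pairs. If $\bot$ has $k$ slots, we may take $c=5|\bot|+k2^k$. □

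**Theorem 3** *Let $\kappa\le1$.*

1. *$\mathcal H$ has no infinite antichain. If $\kappa=0$, it is finite up to equivalence.*
2. *Subsumption in $\mathcal H$ is decidable in polynomial time, with a polynomial independent of $\bot$.*
3. *Any $C_1,\dots,C_m\in\mathcal H$ have an lgg with at most $|\bot|\max_i|C_i|+c$ literals, and with at most $c$ literals if $\kappa=0$. For fixed $\bot$ it is computable in polynomial time.*

*Proof* There are finitely many values of $P(C)$ and $T(C)$, and $\delta_C$ lies in a fixed finite power of $\mathbb N\cup\{\infty\}$. Such a power has no infinite antichain, by Dickson's lemma. If $\kappa=0$, then $\delta_C$ is always infinite. This gives part 1.

For part 2 we test (1). Its middle condition says that each slot set of $C$ lies in a slot set of $D$, and the distances are found by breadth-first search.

For part 3 we show that $\|C\times D\|\le\max(\|C\|,\|D\|)$. Suppose that $\delta_{C\times D}(a,b)$ is finite. Then so are $\delta_C(a,b)$ and $\delta_D(a,b)$. By Lemma 2 the two shortest walks alternate between the same two slots, so their lengths have equal parity. Lengthen the shorter one by steps back and forth. Pairing the walks gives a walk from $a$ to $b$ in $C\times D$, which proves the inequality. Now form the products one at a time, applying Lemma 3 after each. □

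## 6 The lattice structure for index at least two

We first describe a way of building members of $\mathcal H$, which is valid for any index. Fix a shape $S$, a region $R$ of $G_S(\bot)$ and a root vertex $(v,o)\in R$. Fix also a set of *chosen exits* of $R$, no two ending in the same frozen slot. The *word* of a walk is its sequence of second coordinates. Words are preserved by the maps of Lemma 1.

Choose a node $p'\ne o$. Since $\mathrm{sl}(o)\subseteq\mathrm{sl}(v)$, there is a closed walk $\alpha$ at $(v,o)$ with word $op'o$. If $w(S)\ge3$, choose a third node $p''$, in the other cell if there are two, and a closed walk $\beta$ at $(v,o)$ with word $op''o$.

For each chosen exit $e=(p,r,u)$, take a walk from $(v,o)$ to a vertex bearing $e$. Append a step out and back in the cell which has $p$ at slot $r$, and call the result $W_e$. Its length is at least two.

**Definition 11** (Assemblies) The *base* is a clause with one literal for each predicate of $\bot$ and with all arguments distinct. Its variable at a frozen slot $u$ is denoted by $z_u$. Every literal introduced below has $z_u$ at each of its frozen slots $u$, and new variables at all free slots not otherwise specified.

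- To *unfold* a walk with word $p_0\dots p_n$, take distinct variables $y_0,\dots,y_n$. For each $i\geq1$, let $M$ be the cell containing $p_{i-1}$ and $p_i$. Add a literal with the predicate of $M$, having $y_{i-1}$ and $y_i$ at the slots of these nodes in $M$. The variable at each free slot $r$ of this literal receives the *label* $M[r]$.
- A *leg* for a chosen exit $e=(p,r,u)$ is the unfolding of a closed walk at $(v,o)$, possibly of length zero, followed by $W_e$. Its *end* is $y_n$. If $u$ is frozen, we take $y_n=z_u$. If $u$ is free, we add a further literal, the *cap*, with $y_n$ at slot $u$.
- A *connection* is an unfolding of $\alpha$.

An *assembly* consists of the base, legs whose initial variables belong to a set of new variables called *centres*, and connections whose first and last variables are distinct centres. These pieces share only centres and the variables $z_u$.

Labels are consistent: centres have label $o$, and all legs ending at $z_u$ belong to the same exit. We write $\lambda(y)$ for the label of $y$, and call the vertices $(y,\lambda(y))$ *labelled*.

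**Lemma 4** *Let $A$ be an assembly.*

1. *$A\in\mathcal H$.*
2. *The end of a leg for $(p,r,u)$ has label $p$ and slot set $\{r,u\}$. Any other labelled variable $y$ has $\mathrm{sl}(y)\subseteq\mathrm{sl}(\lambda(y))$. An unlabelled variable has one slot.*
3. *The labelled vertices form a union of components of $G_S(A)$. Two of them are adjacent exactly when their variables occupy distinct free slots of a literal of an unfolding. Among them only leg ends bear exits, and each leg end bears exactly the exit of its leg.*

*Proof* The clause respects $F$. Map each base literal to a literal of $\bot$ with its predicate, and each literal of an unfolding to a literal witnessing the corresponding step. Map each cap to a literal witnessing the last slot of its exit. These maps agree on centres and along the walks. They agree on the variables $z_u$ because $\bot$ respects $F$. This proves part 1. Part 2 follows from the construction and the choice of the last step of $W_e$.

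For part 3, suppose that the clique of a literal $L$ and a cell $M$ contains a labelled vertex $(L[r],M[r])$. The free arguments of the base are unlabelled. The only labelled free argument of a cap stands at a slot which its label does not have. So $L$ belongs to an unfolding. The cell used to construct $L$ has the node $M[r]$ at slot $r$, and is therefore $M$. Hence the whole clique is labelled. The statement about exits follows from part 2. □

For the rest of this section let $\kappa\ge2$, and choose $S$ and $R$ with $(w(S)-1)(\deg R-1)\ge2$. If $w(S)=2$, choose three exits $a,b,e$. If $w(S)\ge3$, choose two exits $a,b$. A centre has *kind* 0, 1 or 2 when its legs are the two listed in Table 2.

**Table 2** The walks unfolded at each kind of centre

| | Kind 0 | Kind 1 | Kind 2 |
|---|---|---|---|
| $w(S)=2$ | $W_a,\ W_b$ | $W_b,\ W_e$ | $W_e,\ W_a$ |
| $w(S)\ge3$ | $\alpha\alpha\alpha W_a,\ \beta W_b$ | $\alpha\alpha\beta W_a,\ \beta W_b$ | $\alpha\beta\alpha W_a,\ \beta W_b$ |

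In both rows, legs for the same exit have the same length, and the exits and words of the two legs determine the kind. Every such centre occupies all slots of $o$.

**Definition 12** (The clause $\Lambda(G)$) For a non-empty digraph $G$, the assembly $\Lambda(G)$ has a centre $x_g$ of kind 0 for each vertex $g$. For each edge $f=(g,h)$ it has centres $x_f^1,x_f^2$ of kinds 1 and 2, and connections joining $x_g$ to $x_f^1$, $x_f^1$ to $x_f^2$, and $x_f^2$ to $x_h$.

**Lemma 5** *If $\Lambda(G)\theta\subseteq\Lambda(H)$, then $\theta$ maps centres to centres of the same kind. Centres joined by a connection are mapped to centres joined by a connection.*

*Proof* Let $x$ be a centre whose legs have exits $e_1,e_2$, and put $y=x\theta$. By Lemma 1, $(y,o)$ is a root vertex of $G_S(\Lambda(H))$ and its component bears $e_1$ and $e_2$. We first show that $(y,o)$ is labelled.

If $S$ has one cell, an unlabelled component comes from a single cap or base literal. It bears at most one exit, so it cannot contain $(y,o)$.

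Let $S$ have two cells, and suppose that $y$ does not have label $o$. Since $y$ occupies both slots of $o$, Lemma 4 shows that it is the end of a leg for an exit $(p,r,u)$ with $p\ne o$ and $\{r,u\}=\mathrm{sl}(o)$. Only two exits were chosen, so this exit is $e_1$ or $e_2$. Name the cells so that $M[r]=p$. Then $M'[r]=o=M[u]$.

Let $B$ be the block of $(y,r)$. Its $M$-copy contains $(y,p)$ and is therefore labelled. The component of $(y,o)$ contains the $M'$-copy of $B$. This copy meets another only at a root vertex $(y',o)$ with $(y',r)\in B$. Such a variable $y'$ has label $p$ and occupies $u$, so it is a leg end. The other copy is then the $M$-copy of the block of its cap, which bears no exit and meets no further copy. Thus every exit of the component arises from $M'$. But $(p,r,u)$ arises from $M$, a contradiction.

The images of the two legs therefore lie among the labelled vertices. Let their lengths be $N_1$ and $N_2$. Together they form a walk of length $N_1+N_2$ from a leg end for $e_1$ to a leg end for $e_2$, which is at $y$ after $N_1$ steps. Deleting the centres separates the leg ends of different exits, so this walk meets a centre. A leg end for $e_i$ is at distance $N_i$ from the set of centres. Hence the walk can meet a centre only after exactly $N_1$ steps, and $y$ is a centre.

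Each leg is a chain of cliques, so a walk of length $N_i$ from a leg end for $e_i$ to a centre follows the variables $y_{N_i},\dots,y_0$ of a leg. The legs at $y$ thus have the same exits and words as those at $x$. So the kinds agree.

Finally, the image of a connection is a walk of length two between centres of different kinds. Legs have length at least two, so distinct centres have a common neighbour only if a connection joins them. □

**Definition 13** (The digraph $\Gamma(D)$) Let $G_0$ be a single vertex $g$ without edges, and let $G_1$ be a single edge $(g,h)$ with $g\ne h$. For a clause $D$, the vertices of $\Gamma(D)$ are the variables $x_g\theta$ with $\Lambda(G_0)\theta\subseteq D$. Its edges are the pairs $(x_g\theta,x_h\theta)$ with $\Lambda(G_1)\theta\subseteq D$.

**Lemma 6** *For non-empty digraphs $G,H$ and clauses $D,E\in\mathcal H$:*

1. *$\Lambda(G)\succeq D$ if and only if $G\to\Gamma(D)$;*
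2. *$D\succeq E$ implies $\Gamma(D)\to\Gamma(E)$;*
3. *$\Gamma(\Lambda(H))\to H$.*

*Proof* If $\Lambda(G)\theta\subseteq D$, then $g\mapsto x_g\theta$ is a homomorphism to $\Gamma(D)$. Conversely, a homomorphism provides a witnessing substitution for each vertex and each edge of $G$. Use any one of these on the base. Use the witness for $g$ on the legs of $x_g$, and the witness for $f$ on the three connections of $f$ and the legs of $x_f^1,x_f^2$. The substitutions agree on shared centres. They agree on the variables $z_u$ because $D$ respects $F$. This proves part 1, and part 2 follows by composing substitutions.

By Lemma 5, every vertex of $\Gamma(\Lambda(H))$ is a centre of kind 0. Every edge comes from four centres of kinds $0,1,2,0$, with consecutive ones joined by connections. Such a sequence is $x_g,x_f^1,x_f^2,x_h$ for an edge $f=(g,h)$ of $H$. Hence $x_g\mapsto g$ is a homomorphism. □

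**Theorem 4** *Let $\kappa\ge2$.*

1. *Every countable partial order embeds in $\mathcal H$.*
2. *Deciding subsumption between members of $\mathcal H$ is NP-complete.*
3. *For each $m\geq2$ there are $m$ members of $\mathcal H$, each with $O(m\log m)$ literals, whose every lgg has at least $m!$ variables.*

*Proof* By Lemma 6, $H\to\Gamma(\Lambda(H))\to H$. Therefore
$$\Lambda(G)\succeq\Lambda(H)\iff G\to H. \tag{2}$$
The clause $\Lambda(G)$ has size linear in that of $G$ and is computable in polynomial time. Subsumption is in NP, so parts 1 and 2 follow from Remark 2.

Let $H_1,\dots,H_m$ be directed cycles whose lengths are the first $m$ primes, and let $N\ge m!$ be the product of these lengths. Each $\Lambda(H_i)$ has $O(m\log m)$ literals. Let $E$ be an lgg of these clauses. The directed cycle $G$ of length $N$ maps to every $H_i$, so $\Lambda(G)\succeq E$ and $G\to\Gamma(E)$. Thus $\Gamma(E)$ contains a directed cycle. Since $\Gamma(E)\to H_i$ for all $i$, the length of that cycle is a multiple of $N$. Its vertices are distinct variables of $E$. □

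## 7 Ideal refinement operators

**Theorem 5** *$\mathcal H$ has an ideal downward operator if and only if $\kappa=0$. If $\kappa\ge1$, then $\mathcal H$ is infinite up to equivalence.*

*Proof* Let $\kappa=0$. Let $\rho(C)$ consist, up to renaming, of all $D\in\mathcal H$ with $|D|\le c$ and $C\succ D$. This set is finite and computable. By Lemma 3 it contains an equivalent of every proper specialisation of $C$ in $\mathcal H$.

Now let $\kappa\ge1$. By Lemma 2, some block of $\bot$ has degree at least two. Apply Definition 11 to this block, with its one-cell shape and two chosen ports $a,b$. For $n\ge1$, let $Z_n$ be the assembly with one centre and the legs $\alpha^nW_a$ and $W_b$.

By Lemma 4, the two leg ends are the only junctions of $Z_n$. The two unfoldings form a block with ports $a,b$, and every other block has at most one port. So $P(Z_n)$ and $T(Z_n)$ do not depend on $n$. The only pair of ports at finite distance is $a,b$, and this distance tends to infinity with $n$. Hence $\mathcal H$ has infinitely many equivalence classes.

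Obtain $Z$ from $Z_1$ by deleting the first literal of the leg for $a$. This preserves $P$ and $T$ and makes every distance infinite. Thus $\kappa(Z)=0$, and Theorem 2 gives $Z\succ Z_n$ for all $n$.

Suppose that $\rho$ is an ideal downward operator. By Remark 1 and finiteness, some $D\in\rho(Z)$ subsumes $Z_n$ for infinitely many $n$. By (1), every value of $\delta_D$ is infinite, $P(D)\subseteq P(Z)$ and $T(D)\subseteq T(Z)$. Then $\kappa(D)=0$, and Theorem 2 gives $D\succeq Z$. This contradicts $Z\succ D$. □

For the upward direction we need to change distances in small steps.

**Lemma 7** *Suppose that $\kappa(E)\le1$ and $4\le\delta_E(a,b)<\infty$. Then two variables of $E$ can be identified so that the distance between $a$ and $b$ decreases by two, while the index and the rest of the profile are unchanged.*

*Proof* Let $t_0,\dots,t_m$ be a shortest walk from $a$ to $b$. Its block has only these two ports, so by minimality its inner sockets bear no port. The variables $y_1,y_3$ of $t_1,t_3$ therefore have the same single slot. Identify them. This changes neither $P$ nor $T$.

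In any graph $G_S(E)$, the vertices $(y_1,p)$ and $(y_3,p)$ exist for the same nodes $p$ and already have a common neighbour. So regions keep their exits and the index is unchanged. Only one block is altered, so only the distance between $a$ and $b$ can change. The given walk is shortened by two, and identifying vertices at distance two reduces no distance by more than two. □

**Theorem 6** *$\mathcal H$ has an ideal upward operator if and only if $\kappa\le1$.*

*Proof* Let $\kappa\le1$. Up to renaming, put
$$\rho(C)=\{D\in\mathcal H : D\succ C\text{ and }|D|\le|\bot|(\|C\|+3)+c\}.$$
This set is finite and computable. By Lemma 3, it contains an equivalent of every $D\succ C$ with $\|D\|\le\|C\|+3$.

Let $E\succ C$. We find a chain from $C$ to an equivalent of $E$ by induction on $\|E\|-\|C\|$. If this difference is at most three, one step suffices. Otherwise apply Lemma 7 repeatedly to the finite distances of $E$ exceeding $\|C\|+3$, until none remains. Call the result $D$. Then $E\succeq D$ and $\kappa(D)\le1$.

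Each altered distance is now $\|C\|+2$ or $\|C\|+3$. The corresponding distance in $C$ is finite, because $E\succeq C$, and so is at most $\|C\|$. Theorem 2 gives $D\succeq C$, whence $D\in\mathcal H$. Since $\|C\|<\|D\|<\|E\|$, we have $E\succ D\succ C$. An equivalent of $D$ lies in $\rho(C)$, and the induction hypothesis continues the chain from there.

Now let $\kappa\ge2$, and suppose that $\rho$ is an ideal upward operator. Let $C=\Lambda(O)$, where $O$ is a single loop, and let $K_n$ be the complete loopless digraph on $n$ vertices. By (2), $\Lambda(K_n)\succ C$ for all $n$. So some $D\in\rho(C)$ satisfies $\Lambda(K_n)\succeq D$ for infinitely many $n$. Then $K_n\to\Gamma(D)$ for an $n$ exceeding the number of vertices of $\Gamma(D)$, and $\Gamma(D)$ has a loop. Lemma 6 gives $C\succeq D$, contrary to $D\succ C$. □

Theorems 1 and 3–6 together give the main result.

**Theorem 7** (Trichotomy) *Let $\bot$ be a function-free definite clause which respects a set $F$ of slots containing those of its head. Then $\mathcal H(\bot,F)$ is a lattice, and the index $\kappa$ is computable in polynomial time.*

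1. *If $\kappa=0$, the lattice is finite up to equivalence and has ideal downward and upward operators.*
2. *If $\kappa=1$, it is infinite up to equivalence and has no infinite antichain. It has an ideal upward operator and no ideal downward operator.*
3. *If $\kappa\ge2$, it contains every countable partial order and has no ideal operator in either direction.*

*In the first two cases, subsumption is decidable in polynomial time and least generalisations satisfy the upper bounds of Theorem 3. In the third case, subsumption is NP-complete and the lower bound of Theorem 4 holds.*

## 8 Alternative hypothesis languages

We first specialise Theorem 7 to subsumption relative to $\bot$ with repeated literals.

**Corollary 1** *The space $\mathcal H(\bot^\#,F)$ has an ideal downward operator if and only if the following holds. For each literal with at least two free slots, there is at most one pair $(r,u)$ such that $r$ is a free slot of that literal and $u\ne r$ is a slot of $\bot^\#$ holding the same variable.*

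*In particular, for every $\bot$, leaving at most one slot free in each body literal of $\bot^\#$ gives a lattice which is finite up to equivalence, has ideal operators in both directions and has a polynomial-time order.*

*Proof* Each block of $\bot^\#$ comes from a single literal, and its ports are the pairs described. Apply Lemma 2 and Theorem 7. □

Leaving no slot free gives the lattice of Tamaddoni-Nezhad and Muggleton, by Proposition 1. Example 1 shows how much larger the spaces of Corollary 1 can be. It also shows that the constant $c$ of Lemma 3 cannot be polynomial in the size of $\bot$.

*Remark 4* (Constants) If $\bot$ contains constants, replace each by its own variable and append these variables to the head. Do the same in every generalisation of $\bot$. A substitution between the new clauses must match the appended arguments, exactly as a substitution between the old ones must fix the constants. This gives an isomorphism of hypothesis spaces, so Theorem 7 applies with the index computed after the replacement.

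The positive results also hold under input and output modes. Suppose that each slot is declared to be an input or an output. A clause is *well-moded* if its body can be ordered so that each input variable of a body literal is an input of the head or an output of an earlier body literal.

**Proposition 2** *The well-moded members of $\mathcal H$ form a lattice. If $\kappa\le1$, the conclusions of Theorem 3 hold for this lattice and it has an ideal upward operator. If $\kappa=0$, it also has an ideal downward operator.*

*Proof* Being well-moded is preserved by substitutions and by unions of clauses with the same head. So the mgs of Theorem 1 preserves it. Also, each clause $C$ has a largest well-moded subclause $C^\circ$, found by adding literals greedily. If $E$ is well-moded and $E\theta\subseteq C$, then $E\theta\subseteq C^\circ$. Hence, if $C$ is an lgg in $\mathcal H$ of well-moded clauses, then $C^\circ$ is their well-moded lgg. This gives the lattice and transfers Theorem 3.

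If $C$ is well-moded and $C'$ is the subclause of Lemma 3, then $(C')^\circ\sim C$. So that lemma has well-moded witnesses. The identifications of Lemma 7 preserve well-modedness too. The operators of Theorems 5 and 6 therefore remain ideal when restricted to well-moded clauses. □

We do not claim the negative parts of Theorem 7 for well-moded clauses, since assemblies need not be well-moded.

## 9 Related work and discussion

The starting point of this paper is the work of Tamaddoni-Nezhad and Muggleton (2009). Their lattice theorem, the existence of their ideal operator and their polynomial-time test are instances of the case $\kappa=0$. Their operator has polynomially many refinements per clause, whereas ours are only shown to be finite and computable. Badea and Stanciu (1999) obtain good operators by forbidding substitutions which identify literals. Kuwabara et al. (2006) allow repeated selection in ordered clauses and find that least generalisations need not exist. Our order differs from theirs in that the copies of a literal are unordered.

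The non-existence of ideal operators for unrestricted languages is due to van der Laag and Nienhuys-Cheng (1994, 1998). The negative halves of Theorems 5 and 6 use their method of infinite chains, and the complete digraphs in Theorem 6 are a familiar instance of it. What is added here is the exact class of bottom clauses for which the obstruction occurs.

A related local question is whether a given clause has a finite set of proper generalisations through which all others pass. Such sets are called frontiers. Ten Cate and Dalmau (2021) describe the characterisation of their existence by an acyclicity condition and construct them efficiently. An ideal upward operator needs frontiers at every clause, and also needs every generalisation to be reached in finitely many steps. On least generalisations, Kuželka et al. (2013) gain tractability by relaxing the definition, and Kuželka and Ramon (2015) show that a restricted lgg need not exist for clauses of bounded size or treewidth one. The generalisations of Theorem 3 are exact.

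For a propositional head and no frozen slots, $\mathcal H$ is the homomorphism order of the finite structures which map to a fixed structure. Special cases of our thresholds are known in that setting. Oriented paths of height at most three form a chain, while universality appears from height four (see Hubička et al. 2022). Feder and Vardi (1998) give a related complexity threshold for balanced digraphs. These correspond to the paths of Example 2. Eleftheriadis (2023) characterises the undirected graphs whose slice category is algebraically universal, and Trnková and Reiterman (1975) study the analogous question for presheaves. Those results concern full embeddings of categories, in settings close to our indexed clauses. We know of no earlier classification of the order which covers arbitrary arities, repeated predicates and head variables, or which separates the two directions of refinement.

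Several of our tools are standard. Replacing the edges of a digraph by rigid pieces is the classical route to universality (Pultr and Trnková 1980), and $\Lambda,\Gamma$ are an adjoint pair of the kind studied by Pultr (1970). Mapping a bipartite graph onto a walk by distance is a basic device for graph homomorphisms (Hell and Nešetřil 2004). Cycles of prime length are the usual example of a large product. The contributions of this paper are the index, the profile test of Theorem 2, and the proof that rigid pieces exist whenever the index exceeds one.

## 10 Conclusions

We have classified the hypothesis spaces bounded by a function-free definite bottom clause, for every set of frozen slots which that clause respects. One easily computed index decides finiteness, the existence of ideal operators in each direction, the complexity of subsumption and the growth of least generalisations.

When only the head is frozen, a small index is a strong requirement, and a single block of degree three already gives all the negative conclusions. Using each literal at most once is nevertheless more restrictive than necessary. For every bottom clause, the lattice structure, ideal operators and polynomial-time order of relative subsumption survive unlimited repetition of literals along one argument each. A corresponding classification under mode declarations and depth bounds is left open.

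## References

Badea, L., & Stanciu, M. (1999). Refinement operators can be (weakly) perfect. In *Proceedings of ILP 1999*, LNAI 1634 (pp. 21–32).

Eleftheriadis, I. (2023). Universal slices of the category of graphs. arXiv:2310.03207.

Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing*, *28*, 57–104.

Fiala, J., Hubička, J., & Long, Y. (2026). Constrained homomorphism orders. arXiv:2606.09231.

Hell, P., & Nešetřil, J. (2004). *Graphs and homomorphisms*. Oxford University Press.

Hubička, J., Nešetřil, J., Oviedo, P., & Serra, O. (2022). On the homomorphism order of oriented paths and trees. arXiv:2201.09365.

Kuwabara, M., Ogawa, T., Hirata, K., & Harao, M. (2006). On generalization and subsumption for ordered clauses. In *Proceedings of the JSAI 2005 Workshops* (pp. 212–223).

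Kuželka, O., & Ramon, J. (2015). A note on restricted forms of LGG. In *Late breaking papers of ILP 2015*, CEUR Workshop Proceedings 1636.

Kuželka, O., Szabóová, A., & Železný, F. (2013). Bounded least general generalization. In *Proceedings of ILP 2012*. Springer.

Muggleton, S. (1995). Inverse entailment and Progol. *New Generation Computing*, *13*, 245–286.

Nienhuys-Cheng, S.-H., & de Wolf, R. (1997). *Foundations of inductive logic programming*, LNAI 1228. Springer.

Plotkin, G. D. (1970). A note on inductive generalization. In *Machine intelligence 5* (pp. 153–163). Edinburgh University Press.

Pultr, A. (1970). The right adjoints into the categories of relational systems. In *Reports of the Midwest Category Seminar IV*, Lecture Notes in Mathematics 137. Springer.

Pultr, A., & Trnková, V. (1980). *Combinatorial, algebraic and topological representations of groups, semigroups and categories*. North-Holland.

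Tamaddoni-Nezhad, A., & Muggleton, S. (2009). The lattice structure and refinement operators for the hypothesis space bounded by a bottom clause. *Machine Learning*, *76*, 37–72.

ten Cate, B., & Dalmau, V. (2021). Conjunctive queries: unique characterizations and exact learnability. In *Proceedings of ICDT 2021*. arXiv:2008.06824.

Trnková, V., & Reiterman, J. (1975). The categories of presheaves containing any category of algebras. *Dissertationes Mathematicae*, *124*.

van der Laag, P. R. J., & Nienhuys-Cheng, S.-H. (1994). Existence and nonexistence of complete refinement operators. In *Proceedings of ECML-94* (pp. 307–322). Springer.

van der Laag, P. R. J., & Nienhuys-Cheng, S.-H. (1998). Completeness and properness of refinement operators in inductive logic programming. *Journal of Logic Programming*, *34*, 201–225.
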